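# Offline Reinforcement Learning with Realizable Values and Density Ratios: The Minimax Rate Under a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) when the data cover only an optimal policy and the function classes contain only its value function and its density ratio. Chen and Jiang (2022) showed that an action gap $\Delta$ makes this problem learnable from $\tilde O(C^2H^7/(\varepsilon^2\Delta^2))$ samples, where $C$ bounds the density ratios and $H$ is the horizon. We prove that the minimax sample complexity is
$$\Theta\left(\frac{CH^4\log(|\mathcal F||\mathcal W|/\delta)}{\varepsilon\Delta^2}\right),$$
with upper and lower bounds that match up to an absolute constant. Our algorithm does not know the gap. It uses the fact that the data laws compatible with a given value function and density ratio form a convex set, so that candidates can be compared by Hellinger tests. The method extends to state-value classes, to small misspecification, and to problems with ties. The results are statistical, and we make no claim of computational efficiency.

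## 1 Introduction and Related Works

Guarantees in offline RL depend on what the data cover and on what the function classes represent. One would like to cover a single good policy and to represent a few fixed functions. Representing value functions alone is insufficient (Foster et al., 2022), so a line of work also models density ratios, following their use in off-policy evaluation (Liu et al., 2018; Uehara et al., 2020).

Our starting point is the main theorem of Chen and Jiang (2022). Suppose that $Q^*\in\mathcal F$, that the optimal density ratio $w^*$ lies in a class $\mathcal W$ bounded by $C$, and that the optimal action leads by a known gap $\Delta$ in every state. They find an $\varepsilon$-optimal policy from
$$O\left(\frac{C^2H^7\log(|\mathcal F||\mathcal W|H/\delta)}{\varepsilon^2\Delta^2}\right)$$
samples. An unknown gap requires online interaction in their work. Liu, Snyder and Wei (2026) remove that requirement through a decision-estimation framework. To our knowledge, all previous guarantees under these assumptions scale as $\varepsilon^{-2}$.

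Several works treat neighboring assumptions. Zhan et al. (2022) avoid gaps by realizing the solutions of a regularized linear program. Ozdaglar et al. (2023) obtain a gap-dependent $n^{-1/2}$ rate under a modified coverage condition. Uehara et al. (2023) allow a soft margin and realize a Lagrange multiplier in place of $w^*$. Rates of order $1/\varepsilon$ are known with more structure, for example in linear MDPs with full coverage (Hu et al., 2021) and in tabular MDPs (Wang et al., 2022).

On the negative side, Mao et al. (2024) give general-purpose lower bounds based on model realizability. Liu, Snyder and Wei (2026) prove an $\Omega(1/(\varepsilon\Delta^2))$ lower bound under Bellman completeness. Their optimal density ratio depends on a hidden partition of a large state space, so their construction does not supply a small class $\mathcal W$.

In this paper we determine the sample complexity of Chen and Jiang's setting. Theorem 1 improves their bound by a factor of order $CH^3/\varepsilon$, with no knowledge of the gap and no online access. Theorem 2 shows that the dependence on every parameter is optimal.

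The statistical tools are classical. Tests between convex sets of distributions, and estimators built from them, go back to Le Cam (1973) and Birgé (1983). We use them in the form developed by Goldenshluger et al. (2015) and Juditsky and Nemirovski (2018), with a Hellinger modulus in the spirit of Donoho and Liu (1991). Pairwise tournaments appear in RL in Xie and Jiang (2021) and, for off-policy evaluation, in van der Laan et al. (2026). Our contributions are the reduction of the present problem to convex testing, a sharp bound on the resulting modulus, and the matching lower bound.

**Paper Organization.** Section 2 fixes notation and Section 3 presents the algorithm. Section 4 states the upper and lower bounds. Sections 5 and 6 treat misspecification and ties. Section 7 compares our results with the closest work. Complete proofs are in the appendices.

## 2 Preliminaries

**Markov Decision Processes (MDPs).** The state space $\mathcal X$ is the disjoint union of finite layers $\mathcal X_0,\dots,\mathcal X_{H-1}$ of arbitrary size. Episodes start at a known $x_0\in\mathcal X_0$ and end at a terminal state $\bot\notin\mathcal X$. We put $\mathcal X_H=\{\bot\}$, and all value functions vanish at $\bot$. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and rewards lie in $[0,1]$. A state determines its layer, so we usually omit time indices.

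We write $v^\pi$ for the expected return of a policy $\pi$, and $d^\pi(x,a)$ for the probability that it visits $(x,a)$. For any occupancy $d$, let $d(x)=\sum_ad(x,a)$ and $d(B)=\sum_{x\in B}d(x)$. The optimal value functions are $Q^*$ and $V^*$. We fix a deterministic policy $\pi^*$ that is greedy for $Q^*$, with return $v^*$ and occupancy $d^*$.

**Offline RL.** For each layer $h$, the dataset $\mathcal D$ has $n$ i.i.d. tuples $z=(x,a,r,y)$. The pair $(x,a)$ is drawn from an unknown distribution $d_h^D$, and the reward $r$ and next state $y$ follow the MDP. Different layers are sampled independently; the remark after Theorem 1 drops this condition. The optimal density ratio is $w^*=d^*/d^D$, with $0/0=0$.

Our learner first replaces each observed reward $r$ by an independent Bernoulli$(r)$ variable. This changes no value function or occupancy. Samples of layer $h$ then lie in the finite set $\mathcal Z_h=\mathcal X_h\times\mathcal A\times\{0,1\}\times\mathcal X_{h+1}$.

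A *data law* is a function $p$ on $\mathcal Z=\bigcup_h\mathcal Z_h$ that is a probability distribution on each $\mathcal Z_h$. We write $p(x,a)=\sum_{r,y}p(x,a,r,y)$, and $p^D$ denotes the true data law. Laws are compared by the summed squared Hellinger distance
$$\eta(p,p')=\sum_{z\in\mathcal Z}\left(\sqrt{p(z)}-\sqrt{p'(z)}\right)^2.$$

**Function Approximation.** The learner has finite classes $\mathcal F$ and $\mathcal W$ of functions on $\mathcal X\times\mathcal A$. For $f\in\mathcal F$, let $\pi_f$ be a greedy policy, let $V_f(x)=\max_af(x,a)$, and let
$$\mathrm{gap}(f;x)=V_f(x)-\max_{a\ne\pi_f(x)}f(x,a).$$

## 3 Algorithm

The algorithm takes a finite list of candidates. Each candidate makes a claim about the optimal value, the optimal density ratio and the gap.

**Definition 1 (Candidate).** A candidate is a tuple $\theta=(V,w,\gamma,T,\kappa)$, where

- $V$ maps each $\mathcal X_h$ into $[0,H-h]$;
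- $w:\mathcal X\times\mathcal A\to[0,C]$ is positive for at most one action in each state;
- $\gamma\in(0,1]$, $T\subseteq\mathcal X$ and $\kappa\ge0$.

Let $S_\theta$ be the set of states that have an action of positive weight. The policy $\pi_\theta$ plays that action on $S_\theta$ and a default action elsewhere.

The set $T$ contains states where no gap is claimed, and $\kappa$ bounds their mass. They are used only in Section 6. We write $(V,w,\gamma)$ when $T=\emptyset$ and $\kappa=0$.

**Compatible Data Laws.** For a candidate $\theta$ and $z=(x,a,r,y)$, set
$$b_V(z)=V(x)-r-V(y),\qquad c(x,a)=\gamma\,\mathbf 1\{x\in S_\theta\setminus T,\ a\ne\pi_\theta(x)\},\qquad \xi=\frac{\gamma}{8H}.$$
For a data law $p$ and $y\in\mathcal X$, set
$$\mathrm{out}(y)=\sum_aw(y,a)p(y,a),\qquad \mathrm{in}(y)=\mathbf 1\{y=x_0\}+\sum_{x,a,r}w(x,a)p(x,a,r,y).$$

**Definition 2 (Compatibility).** $\mathcal P(\theta)$ is the set of data laws $p$ such that
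$$2^{-1/H}\,\mathrm{in}(y)\le\mathrm{out}(y)\le2^{1/H}\,\mathrm{in}(y)\quad\text{for all }y\in\mathcal X,\tag{1}$$
$$\sum_{r,y}p(z)b_V(z)\ge(c(x,a)-\xi)\,p(x,a)\quad\text{for all }(x,a),\tag{2}$$
$$\sum_{r,y}p(z)b_V(z)\le\xi\,p(x,a)\quad\text{whenever }w(x,a)>0,\tag{3}$$
$$\sum_{x\in T}\mathrm{out}(x)\le\kappa.\tag{4}$$

Condition (1) is flow conservation. Conditions (2) and (3) are the Bellman optimality conditions with gap $\gamma$. The slack in these conditions is used only in Section 5. All four are linear in $p$, so $\mathcal P(\theta)$ is convex.

**Measuring Disagreement.** For candidates $\theta,\theta'$ with weights $w,w'$, define
$$B=\{x\in S_\theta\cap S_{\theta'}:\pi_\theta(x)\ne\pi_{\theta'}(x)\},$$
$$\ell(z)=\mathbf 1\{x\in B\}+\mathbf 1\{w'(x,a)>0,\ y\in\mathcal X\setminus S_{\theta'}\},$$
$$N_{\theta,\theta'}(p)=\sum_zw(x,a)\,p(z)\,\ell(z).$$
This counts the steps at which $\pi_\theta$ contradicts $\pi_{\theta'}$ or leaves the region where $\pi_{\theta'}$ is specified. It is also linear in $p$.

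> **Algorithm 1: Tournament over compatible data laws**
>
> **Input:** candidate list $\Theta$, radius $\alpha>0$, dataset $\mathcal D$.
>
> 1. Discard every $\theta$ with $\mathcal P(\theta)=\emptyset$.
> 2. For each ordered pair of remaining candidates, with $\sup\emptyset=-\infty$, let
> $$\tau(\theta,\theta')=\sup\{N_{\theta,\theta'}(p):p\in\mathcal P(\theta),\ p'\in\mathcal P(\theta'),\ \eta(p,p')\le\alpha\},$$
> $$\mathcal Q(\theta,\theta')=\{p\in\mathcal P(\theta):N_{\theta,\theta'}(p)>\tau(\theta,\theta')\}.$$
> 3. For every such pair with $\mathcal Q(\theta,\theta')\ne\emptyset$, choose $\phi:\mathcal Z\to\mathbb R$, without using the data, so that $A_++A_-\le-\alpha/2$, where
> $$A_+=\sup_{p\in\mathcal P(\theta')}\sum_zp(z)(e^{\phi(z)}-1),\qquad A_-=\sup_{p\in\mathcal Q(\theta,\theta')}\sum_zp(z)(e^{-\phi(z)}-1).$$
> Mark $\theta'$ if $\sum_{z\in\mathcal D}\phi(z)\ge n(A_+-A_-)/2$.
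> 4. Let $\hat\theta$ be an unmarked candidate whose claimed gap $\hat\gamma$ is largest.
>
> **Output:** $\hat\pi=\pi_{\hat\theta}$, or any policy if no candidate is left.

The set $\mathcal Q(\theta,\theta')$ describes the possibility that $\theta$ is correct and $\pi_{\theta'}$ disagrees with it often. It is convex and separated from $\mathcal P(\theta')$, so a suitable $\phi$ exists by Lemma 1.

## 4 Main Guarantees

### 4.1 Learning a Near-Optimal Policy

The first two assumptions are those of Chen and Jiang (2022).

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$ and $w^*\in\mathcal W$.

**Assumption 2 (Boundedness).** Each $f\in\mathcal F$ maps $\mathcal X_h\times\mathcal A$ into $[0,H-h]$. Each $w\in\mathcal W$ satisfies $\|w\|_\infty\le C$, where $C\ge1$.

They also require $\mathrm{gap}(Q^*):=\min_x\mathrm{gap}(Q^*;x)>0$. We need a gap only in the states that $\pi^*$ visits.

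**Assumption 3 (Gap).** $\Delta:=\min_{x:\,d^*(x)>0}\mathrm{gap}(Q^*;x)>0$.

Clearly $\Delta\ge\mathrm{gap}(Q^*)$, and the last layer shows that $\Delta\le1$.

For $f\in\mathcal F$ and $w\in\mathcal W$, put $w^f(x,a)=\max\{w(x,a),0\}\,\mathbf 1\{a=\pi_f(x)\}$. Let $\gamma_{f,w}$ be the minimum of $1$ and of $\mathrm{gap}(f;x)$ over the states with $w^f(x,\pi_f(x))>0$. We use the list
$$\Theta_1=\{(V_f,w^f,\gamma_{f,w}):f\in\mathcal F,\ w\in\mathcal W,\ \gamma_{f,w}>0\}.$$

**Theorem 1 (Sample complexity with an unknown gap).** *Let Assumptions 1–3 hold and let $\iota=\log(2|\mathcal F||\mathcal W|/\delta)$. With probability at least $1-\delta$, Algorithm 1 with list $\Theta_1$ and $\alpha=4\iota/n$ has $\hat\gamma\ge\Delta$ and*
$$v^*-v^{\hat\pi}\le\frac{2^{17}CH^3\iota}{n\hat\gamma^2}\le\frac{2^{17}CH^3\iota}{n\Delta^2}.$$
*In particular, $\hat\pi$ is $\varepsilon$-optimal on this event once the total sample size satisfies*
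$$nH\ge\frac{2^{17}CH^4\log(2|\mathcal F||\mathcal W|/\delta)}{\varepsilon\Delta^2}.$$

The first bound depends only on quantities known to the learner. We have not optimized constants.

**Remark (Dependent layers).** Suppose samples are i.i.d. within each layer but arbitrarily dependent across layers, as with $n$ trajectories. Then Theorem 1 holds with $H\iota$ in place of $\iota$, by the last part of Lemma 1. The improvement over Chen and Jiang's bound is still of order $CH^2/\varepsilon$.

**Proof sketch of Theorem 1.** With high probability, the true candidate $\theta^*$ is unmarked and the output loses at most $2H\tau(\theta^*,\hat\theta)$. It therefore suffices to prove the deterministic inequality
$$N_{\theta,\theta'}(p)\lesssim\frac{CH^2\,\eta(p,p')}{\gamma'^2}\qquad\text{for }p\in\mathcal P(\theta),\ p'\in\mathcal P(\theta').$$

Each of the two laws defines an MDP. Run each policy in its own MDP until it first reaches $B$. The two hitting distributions are within $O(C\eta)$ in squared Hellinger distance. Let $m$ be their common part, with mass $|m|$.

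Now restart from $m$. Following $\pi_\theta$ shows that $\langle m,V'-V\rangle$ is at least $\gamma'$ times the number of disagreements, up to an error. Following $\pi_{\theta'}$ gives the reverse inequality. A total-variance argument bounds the errors by $O(H\sqrt{C\eta|m|}+HC\eta)$. Adding the inequalities gives
$$\gamma'|m|\lesssim H\sqrt{C\eta|m|}+HC\eta.$$
The error shrinks with the disagreement mass, which produces the fast rate. The restarted occupancies need not be represented in $\mathcal W$, since they appear only in the analysis. Appendix A gives the details.

### 4.2 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Let $H\ge4$ and $k\ge1$ be integers. Let $C\ge2$, $0\le\Delta\le1/4$, $0<\varepsilon\le H/512$ and $0<\delta\le1/16$. Suppose that*
$$n\,\varepsilon\Delta^2\le2^{-19}CH^3\max\{k,\log(1/\delta)\}.$$
*Then there are a distribution $d^D$, classes with $|\mathcal F||\mathcal W|\le2^{3k+1}$, and a family of two-action MDPs with deterministic rewards such that:*

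1. *Every member satisfies Assumptions 1 and 2. Its minimum gap is $\Delta$, attained in states that $\pi^*$ visits.*
2. *Every learner, even one that knows $d^D$, has $v^*-v^{\hat\pi}>\varepsilon$ with probability greater than $\delta$ on some member.*

The classes are products over layers, as in Chen and Jiang (2022). Together, Theorems 1 and 2 give the minimax rate in the abstract for this range of parameters.

The construction combines hidden sets of states (Foster et al., 2022) with actions whose rewards the data never reveal (Liu, Snyder and Wei, 2026). To keep $\mathcal W$ small, we let only the suboptimal actions lead to the hidden set. The optimal occupancy then does not depend on that set. The proof is in Appendix B.

For $\Delta=0$, the theorem applies to every $n$, with $H$, $C$ and the class sizes held constant. All nonzero gaps in that family are at least $1/2$. So uniqueness of the optimal action cannot be replaced by a lower bound on the nonzero gaps. Chen and Jiang exhibited a failure under ties for their own algorithm, and Theorem 2 gives one for all algorithms.

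## 5 Robustness to Misspecification

Algorithm 1 reads its policy from $w$, so it can work with state values, as the linear-programming methods of Zhan et al. (2022) and Ozdaglar et al. (2023) do. Let $\mathcal V$ be a finite class of functions mapping each $\mathcal X_h$ into $[0,H-h]$. Let
$$\Gamma=\{2^{-j}:j=0,\dots,\lceil\log_2n\rceil\},$$
and let $\Theta_2$ consist of the triples in $\mathcal V\times\mathcal W\times\Gamma$ that are candidates.

**Theorem 3 (Robust version of Theorem 1).** *Let $\mathcal W$ be bounded by $C\ge1$ and let Assumption 3 hold. Suppose some $V\in\mathcal V$ and $w\in\mathcal W$ satisfy*
$$\|V-V^*\|_\infty\le\frac{\Delta}{32H},\qquad|w-w^*|\le\frac{w^*}{4H}\ \text{ pointwise}.$$
*Let $\iota=\log(2|\mathcal V||\mathcal W||\Gamma|/\delta)$. With probability at least $1-\delta$, Algorithm 1 with list $\Theta_2$ and $\alpha=4\iota/n$ satisfies*
$$v^*-v^{\hat\pi}\le\frac{2^{19}CH^3\iota}{n\Delta^2}.$$

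The bound has no approximation term. By comparison, at sup-norm error $\mathrm{gap}(Q^*)/(32H)$, the sup-norm corollary of Chen and Jiang (2022) has an additive error above $H/16$ for every $n$. Theorem 3 also shows that an infinite value class needs to be covered only at the fixed scale $\Delta/(32H)$. The proof is in Appendix C.

## 6 Handling Ties and Small Gaps

A rarely visited state with a tie makes $\Delta$ vanish. Following the margin conditions of Hu et al. (2021) and Uehara et al. (2023), we can instead measure how often small gaps occur:
$$\mathsf m(\gamma)=d^*\big(\{x:\mathrm{gap}(Q^*;x)<\gamma\}\big).$$
Define
$$\iota=\log\frac{2|\mathcal F||\mathcal W||\Gamma|}{\delta},\qquad\kappa_\gamma=\frac{CH^2\iota}{n\gamma^2},\qquad T_{f,\gamma}=\{x:\mathrm{gap}(f;x)<\gamma\}.$$
Let $\Theta_3$ consist of the candidates $(V_f,w^f,\gamma,T_{f,\gamma},\kappa_\gamma)$ with $(f,w,\gamma)\in\mathcal F\times\mathcal W\times\Gamma$.

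**Theorem 4 (Learning without a minimum gap).** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 with list $\Theta_3$ and $\alpha=4\iota/n$ satisfies*
$$v^*-v^{\hat\pi}\le2^{20}H^2\inf_{0<\gamma\le1}\left\{\frac{CH^2\iota}{n\gamma^2}+\mathsf m(\gamma)\right\}.$$

If $\mathsf m(\gamma)\le\gamma^\beta$ for $\gamma\le1/2$, the rate is $\tilde O(n^{-\beta/(\beta+2)})$, and the learner need not know $\beta$. Appendix C proves the theorem and shows that this exponent is optimal. Taking $\gamma=\Delta$ loses a factor $H$ against Theorem 1, so we claim optimality here only for the exponent of $n$.

## 7 Discussion and Conclusion

The closest results are those of Chen and Jiang (2022) and Liu, Snyder and Wei (2026). In the setting with a gap and a realizable density ratio, our results add the following.

1. The sample complexity is linear in $1/\varepsilon$ and in $C$, and optimal in all parameters at once.
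2. The $1/(\varepsilon\Delta^2)$ barrier holds even when $w^*$ lies in a small known class. This contrasts with the tabular rate $1/(\varepsilon\Delta)$ of Wang et al. (2022).
3. Approximate state values suffice, and the minimum gap can be replaced by a margin.

The earlier results keep some advantages.

1. Algorithm 1 solves convex programs whose dimension grows with the state space. After prescreening, Chen and Jiang's algorithm needs only empirical averages.
2. Chen and Jiang measure misspecification through discriminators, which can give a guarantee even when $w^*$ does not exist. Theorem 3 does not cover that case.
3. The framework of Liu, Snyder and Wei also treats regularized MDPs, continuous actions and other estimation assumptions.

We leave open whether an oracle-efficient algorithm attains the minimax rate. The optimal power of $H$ for trajectory data also remains open, since our lower bound uses independently sampled layers.

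## Appendix A. Proof of the Upper Bound

Primes mark objects attached to a second candidate $\theta'$ or law $p'$. We abbreviate $S=S_\theta$ and $\pi=\pi_\theta$, and likewise $S'$ and $\pi'$.

A data law $p$ defines an MDP $\mathcal M_p$ with kernel $K(r,y\mid x,a)=p(x,a,r,y)/p(x,a)$. Where $p(x,a)=0$, the kernel may be chosen arbitrarily. In particular, the true MDP with Bernoulli rewards is a valid choice of $\mathcal M_{p^D}$.

### A.1 Helper Lemmas

The first lemma is a form of the Le Cam–Birgé test (see Goldenshluger et al., 2015). We include a proof.

**Lemma 1 (Testing convex sets).** *Let $\mathcal P,\mathcal Q$ be nonempty convex sets of data laws with $\eta(p,q)\ge\alpha>0$ for all $p\in\mathcal P$ and $q\in\mathcal Q$. There is $\phi:\mathcal Z\to\mathbb R$ such that*
$$A_+=\sup_{p\in\mathcal P}\sum_zp(z)(e^{\phi(z)}-1)\quad\text{and}\quad A_-=\sup_{q\in\mathcal Q}\sum_zq(z)(e^{-\phi(z)}-1)$$
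*satisfy $A_++A_-\le-\alpha/2$. For any such $\phi$, consider the test that selects $\mathcal Q$ exactly when $\sum_{z\in\mathcal D}\phi(z)\ge n(A_+-A_-)/2$. Under every law in $\mathcal P\cup\mathcal Q$, it errs with probability at most $e^{-n\alpha/4}$. With arbitrary dependence across layers, the bound is $e^{-n\alpha/(4H)}$.*

*Proof.* Passing to closures preserves the separation and the suprema, so assume both sets are compact. The function
$$\Psi(\phi;p,q)=\sum_z\left[p(z)(e^{\phi(z)}-1)+q(z)(e^{-\phi(z)}-1)\right]$$
is continuous, convex in $\phi$ and linear in $(p,q)$. Minimizing each coordinate gives $\inf_\phi\Psi=-\eta(p,q)$.

Sion's (1958) theorem allows infimum and supremum to be exchanged for a continuous convex–concave function on convex sets, one of which is compact. Hence $\inf_\phi\max_{p,q}\Psi\le-\alpha$, and $\phi$ exists.

Let $\Phi_h$ be the sum of $\phi$ over the samples of layer $h$, and let $\Phi=\sum_h\Phi_h$. Under $p\in\mathcal P$, the inequality $1+t\le e^t$ gives
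$$\mathbb Ee^{\Phi}=\prod_h\mathbb Ee^{\Phi_h}\le e^{nA_+}.$$
Markov's inequality bounds the error by $e^{n(A_++A_-)/2}\le e^{-n\alpha/4}$. Under $q\in\mathcal Q$, apply the same argument to $-\Phi$. For dependent layers, use Hölder's inequality $\mathbb Ee^{\pm\Phi/H}\le\prod_h(\mathbb Ee^{\pm\Phi_h})^{1/H}$. ∎

**Lemma 2 (Weights and occupancies).** *Let $p\in\mathcal P(\theta)$ and let $d$ be the occupancy of $\pi$ in $\mathcal M_p$. For all $(x,a)$,*
$$\tfrac12w(x,a)p(x,a)\le d(x,a)\le2w(x,a)p(x,a)\le2C\,p(x,a).$$

*Proof.* We show by induction that $d(x,a)$ and $w(x,a)p(x,a)$ are within a factor $2^{(h+1)/H}$ of each other on layer $h$.

Let $y\in\mathcal X_h$. Then $d(y)$ is within a factor $2^{h/H}$ of $\mathrm{in}(y)$. For $h=0$ they are equal. For $h>0$, apply $K$ to the induction hypothesis. By (1), $d(y)$ is therefore within a factor $2^{(h+1)/H}$ of $\mathrm{out}(y)$. Both $d(y,\cdot)$ and $w(y,\cdot)p(y,\cdot)$ vanish off the action $\pi(y)$, which completes the step. ∎

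**Lemma 3 (Disagreement controls the loss).** *If $p^D\in\mathcal P(\theta)$ and $\mathcal P(\theta')\ne\emptyset$, then $v^{\pi}-v^{\pi'}\le2H\,N_{\theta,\theta'}(p^D)$.*

*Proof.* By (1), $x_0\in S'$. By Lemma 2, every nonterminal state visited by $\pi$ lies in $S$ almost surely.

Consider a trajectory of $\pi$ on which $\ell$ is always zero. If $x_h\in S'$, then $x_h\notin B$ forces $a_h=\pi'(x_h)$. Thus $w'(x_h,a_h)>0$, and so $x_{h+1}\in S'\cup\{\bot\}$. By induction, the policies agree along the whole trajectory.

They therefore disagree with probability at most $\sum_zd(x,a)K(r,y\mid x,a)\ell(z)$. By Lemma 2, this is at most $2N_{\theta,\theta'}(p^D)$. Couple the two policies until their first disagreement, as in the imitation-learning reduction of Ross and Bagnell (2010) that Chen and Jiang also use. The claim follows because returns lie in $[0,H]$. ∎

**Lemma 4 (Correct candidates).** *Let $\theta=(V,w,\gamma,T,\kappa)$ be a candidate such that*

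- *$\|V-V^*\|_\infty\le\gamma/(16H)$ and $|w-w^*|\le w^*/(4H)$;*
- *$\mathrm{gap}(Q^*;x)\ge\gamma$ whenever $d^*(x)>0$ and $x\notin T$;*
- *$p^D$ satisfies (4).*

*Then $p^D\in\mathcal P(\theta)$ and $v^{\pi_\theta}=v^*$.*

*Proof.* The functions $w$, $w^*$ and $d^*$ have the same support. So $S=\{x:d^*(x)>0\}$ and $\pi_\theta=\pi^*$ on $S$, which gives $v^{\pi_\theta}=v^*$.

With weight $w^*$, both $\mathrm{in}(y)$ and $\mathrm{out}(y)$ equal $d^*(y)$. Since $1\pm\frac1{4H}\in[2^{-1/(2H)},2^{1/(2H)}]$, condition (1) holds with weight $w$.

Finally, $\mathbb E[b_V\mid x,a]$ is within $2\|V-V^*\|_\infty\le\xi$ of $V^*(x)-Q^*(x,a)$. The latter is at least $c(x,a)$, and it is zero when $w(x,a)>0$. This gives (2) and (3). ∎

**Lemma 5 (The tournament).** *Let $\iota\ge\log(2|\Theta|/\delta)$ and $\alpha=4\iota/n$. Fix $\theta^*\in\Theta$ with $p^D\in\mathcal P(\theta^*)$, and let $\gamma^*$ be its claimed gap. With probability at least $1-\delta$,*
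$$\hat\gamma\ge\gamma^*\qquad\text{and}\qquad v^{\pi_{\theta^*}}-v^{\hat\pi}\le2H\,\tau(\theta^*,\hat\theta).$$

*Proof.* The set $\mathcal Q(\theta,\theta')$ is convex because $N_{\theta,\theta'}$ is linear. By the definition of $\tau$, we have $\eta(p,p')>\alpha$ for all $p\in\mathcal Q(\theta,\theta')$ and $p'\in\mathcal P(\theta')$. So Lemma 1 applies to every test, with error probability $e^{-\iota}$.

At most $|\Theta|$ tests can mark $\theta^*$. At most $|\Theta|$ further tests belong to pairs $(\theta^*,\theta')$ with $p^D\in\mathcal Q(\theta^*,\theta')$. With probability at least $1-\delta$, none of these errs.

On that event $\theta^*$ is unmarked, so $\hat\gamma\ge\gamma^*$. Since $\hat\theta$ is unmarked, $p^D\notin\mathcal Q(\theta^*,\hat\theta)$. This means $N_{\theta^*,\hat\theta}(p^D)\le\tau(\theta^*,\hat\theta)$, and Lemma 3 finishes the proof. ∎

### A.2 Bounding the Modulus

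In this subsection we fix $p\in\mathcal P(\theta)$ and $p'\in\mathcal P(\theta')$. Write
$$\eta=\eta(p,p'),\qquad\bar\eta=2C\eta,\qquad e(z)=\left|\sqrt{p(z)}-\sqrt{p'(z)}\right|.$$
Let $d$ be the occupancy of $\pi$ in $\mathcal M_p$. For $x\in B$, let $\nu(x)$ be the probability that $x$ is the first state of $B$ visited by $\pi$ in $\mathcal M_p$. Define $d'$ and $\nu'$ in the same way from $\pi'$ and $\mathcal M_{p'}$.

**Lemma 6 (First disagreement).** $\sum_{x\in B}\big(\sqrt{\nu(x)}-\sqrt{\nu'(x)}\big)^2\le\bar\eta$.

*Proof.* In each process, record the states and rewards up to layer $h$ or the first visit to $B$, whichever comes first. Let $\mathsf A_h=\sum\sqrt{\Pr\cdot\Pr'}$ be the affinity between the two laws of this record. Then $\mathsf A_0=1$.

For $x\in\mathcal X_h\setminus B$, let $\psi(x)$ be the part of $\mathsf A_h$ contributed by records ending at $x$. By Cauchy–Schwarz, $\psi(x)\le\sqrt{d(x)d'(x)}$. If $\psi(x)>0$, Lemma 2 gives $x\in S\cap S'$. As $x\notin B$, both policies then play the same action $a$, and
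$$\psi(x)\le2C\sqrt{p(x,a)p'(x,a)}.$$
Records that have already stopped contribute equally to $\mathsf A_h$ and $\mathsf A_{h+1}$. Summing over the states with $\psi(x)>0$,
$$\begin{aligned}
\mathsf A_h-\mathsf A_{h+1}&=\sum_x\psi(x)\Big(1-\sum_{r,y}\sqrt{K(r,y\mid x,a)K'(r,y\mid x,a)}\Big)\\
&\le2C\sum_x\Big(\sqrt{p(x,a)p'(x,a)}-\sum_{r,y}\sqrt{p(z)p'(z)}\Big)\le C\sum_{z\in\mathcal Z_h}e(z)^2.
\end{aligned}$$
The last step uses $\sqrt{st}\le(s+t)/2$. Hence the complete records have squared Hellinger distance $2(1-\mathsf A_H)\le\bar\eta$. Passing to the last recorded state cannot increase this distance. ∎

For a nonnegative measure $m$ on $\mathcal X$ with total mass $|m|$, define the restarted occupancy
$$\rho(x,a)=\sum_{\tilde x}m(\tilde x)\Pr\big(\pi\text{ started at }\tilde x\text{ visits }(x,a)\text{ in }\mathcal M_p\big),$$
and put $\rho(z)=\rho(x,a)K(r,y\mid x,a)$. Its total mass is at most $H|m|$. For every function $u$ on $\mathcal X\cup\{\bot\}$, telescoping gives
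$$\sum_z\rho(z)\,(u(x)-u(y))=\sum_xm(x)\,(u(x)-u(\bot)).\tag{5}$$

**Lemma 7 (Localized value comparison).** *If $\rho(x,a)\le d(x,a)$ for all $(x,a)$, then*
$$\sum_xm(x)(V'(x)-V(x))\ge\sum_{x,a}\rho(x,a)c'(x,a)-\frac{\gamma+\gamma'}8|m|-14H\sqrt{\bar\eta|m|}-20H\bar\eta.$$

*Proof.* Let $g(z)=b_{V'}(z)-c'(x,a)+\xi'$, so that $|g|\le H+1\le2H$. Define
$$E=\sum_{x,a}\max\Big\{0,\,-\sum_{r,y}\rho(z)g(z)\Big\},\qquad\Sigma=\sum_z\rho(z)g(z)^2.$$
We bound each of these by the other.

*Step 1: change of measure.* By Lemma 2, $\rho(z)=\lambda(x,a)p(z)$ for some $0\le\lambda\le2C$. Condition (2) for $p'$ says that $\sum_{r,y}p'(z)g(z)\ge0$ for every $(x,a)$. Also $|p-p'|\le2e\sqrt p+e^2$. By Cauchy–Schwarz,
$$E\le\sum_z\lambda\,|p-p'|\,|g|\le2\sqrt{\bar\eta\Sigma}+2H\bar\eta.\tag{6}$$

*Step 2: total variance.* This step adapts the argument of Azar et al. (2013). Put $u=H-V'\in[0,H]$ and $s(z)=r+c'(x,a)-\xi'\in[-\xi',2]$. Then $u(y)-u(x)=g(z)+s(z)$, and so
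$$(u(y)-u(x))^2=u(y)^2-u(x)^2-2u(x)(g(z)+s(z)).$$
Sum against $\rho$ and apply (5) to $u^2$. Since $H\xi'\le1/8$,
$$\sum_z\rho(z)(u(y)-u(x))^2\le H^2|m|+2HE+\tfrac14H|m|.$$
Since $g^2\le2(u(y)-u(x))^2+8$, it follows that
$$\Sigma\le11H^2|m|+4HE.\tag{7}$$

*Step 3: conclusion.* Insert (7) into (6) and use $4\sqrt{H\bar\eta E}\le E/2+8H\bar\eta$. This gives
$$E\le2\sqrt{11}\,H\sqrt{\bar\eta|m|}+\tfrac12E+10H\bar\eta,$$
and hence $E\le14H\sqrt{\bar\eta|m|}+20H\bar\eta$.

By the definition of $g$,
$$\sum_z\rho\,b_{V'}\ge\sum_{x,a}\rho\,c'-\xi'H|m|-E.$$
By Lemma 2, $\rho$ is supported where $w>0$, so (3) gives $\sum_z\rho\,b_V\le\xi H|m|$. Subtract these inequalities and apply (5) to $V'-V$. ∎

**Proposition 8 (Modulus bound).** *If $T=T'=\emptyset$, then*
$$N_{\theta,\theta'}(p)\le\frac{2^{14}CH^2\eta}{\gamma'^2}.\tag{8}$$
*For arbitrary candidates,*
$$N_{\theta,\theta'}(p)\le H\left(\frac{2^{14}CH^2\eta}{\gamma'^2}+8\kappa+8\kappa'\right).\tag{9}$$

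*Proof. Step 1: reduction to $d(B)$.* Suppose $w'(x,a)>0$ and $y\in\mathcal X\setminus S'$. Condition (1) for $p'$ then forces $p'(z)=0$, so $p(z)=e(z)^2$. The second term of $\ell$ therefore contributes at most $C\eta$. Applying Lemma 2 to the first term,
$$N_{\theta,\theta'}(p)\le2d(B)+C\eta.\tag{10}$$

*Step 2: restarting from the common part.* Let $B_0=B\setminus(T\cup T')$. Let $m=\min\{\nu,\nu'\}$ on $B_0$ and $m=0$ elsewhere. Let $\rho$ and $\rho'$ be the occupancies restarted from $m$ under $(\mathcal M_p,\pi)$ and $(\mathcal M_{p'},\pi')$.

By the Markov property, restarting from $\nu$ counts exactly the visits made at or after the first visit to $B$. Since $m\le\nu$, we get $\rho\le d$. Likewise $\rho'\le d'$.

Put $Y=\rho(B_0)$ and $Y'=\rho'(B_0)$. Both are at least $|m|$. For $x\in B_0$, we have $c'(x,\pi(x))=\gamma'$ and $c(x,\pi'(x))=\gamma$. Apply Lemma 7 once as stated and once with the candidates exchanged. The left sides cancel on adding, so
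$$\gamma'Y+\gamma Y'\le\frac{\gamma+\gamma'}4|m|+28H\sqrt{\bar\eta|m|}+40H\bar\eta.$$
Using $|m|\le\min\{Y,Y'\}$ and then the AM–GM inequality,
$$\tfrac34\gamma'Y\le28H\sqrt{\bar\eta Y}+40H\bar\eta\le\tfrac38\gamma'Y+\frac{523H^2\bar\eta}{\gamma'}+40H\bar\eta.$$
As $\gamma'\le1$, we obtain
$$|m|\le Y\le\frac{1510H^2\bar\eta}{\gamma'^2}.\tag{11}$$

*Step 3: from the common part to $\nu$.* Pointwise,
$$\nu\le2\min\{\nu,\nu'\}+2\big(\sqrt\nu-\sqrt{\nu'}\big)^2.\tag{12}$$
Let $\chi(x)\le H$ be the expected number of visits to $B$ by $\pi$ started at $x$ in $\mathcal M_p$. Then $d(B)=\sum_{x\in B}\nu(x)\chi(x)$.

If $T=T'=\emptyset$, then $\sum_xm(x)\chi(x)=Y$. By (11), (12) and Lemma 6,
$$d(B)\le2Y+2H\bar\eta\le\frac{3022H^2\bar\eta}{\gamma'^2}.$$
With (10) and $\bar\eta=2C\eta$, this proves (8).

In general, the mass of $\min\{\nu,\nu'\}$ on $B\setminus B_0$ is at most $d(T)+d'(T')$. By Lemma 2 and (4), this is at most $2\kappa+2\kappa'$. Therefore
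$$d(B)\le H\sum_{x\in B}\nu(x)\le H\big(2|m|+4\kappa+4\kappa'+2\bar\eta\big).$$
Together with (10) and (11), this proves (9). ∎

### A.3 Proof of Theorem 1

The pair $(Q^*,w^*)$ contributes the candidate $\theta^*=(V^*,w^*,\Delta)$ to $\Theta_1$. By Lemma 4, $p^D\in\mathcal P(\theta^*)$ and $v^{\pi_{\theta^*}}=v^*$. Since $|\Theta_1|\le|\mathcal F||\mathcal W|$, Lemma 5 and (8) apply. With probability at least $1-\delta$, we have $\hat\gamma\ge\Delta$ and
$$v^*-v^{\hat\pi}\le2H\,\tau(\theta^*,\hat\theta)\le2H\cdot\frac{2^{14}CH^2}{\hat\gamma^2}\cdot\frac{4\iota}n=\frac{2^{17}CH^3\iota}{n\hat\gamma^2}.\qquad∎$$

## Appendix B. Proof of the Lower Bound

If $k<\log(1/\delta)$, replace $k$ by $1$. This only shrinks the classes. We may therefore assume one of two cases:

- **Case I:** $n\varepsilon\Delta^2\le2^{-19}CH^3k$.
- **Case II:** $k=1$ and $n\varepsilon\Delta^2\le2^{-19}CH^3\log(1/\delta)$.

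### B.1 Construction

Set $q=512\varepsilon/H\le1$ and $\lambda=2\Delta/(H-2)\le\min\{1/4,\,4\Delta/H\}$. Choose integers $L$ and $M$ so large that $n^2/L+nL/M\le\delta/2$.

The actions are $0$ and $1$. Besides $x_0$, the states are:

- $s_1,\dots,s_k$ in layer 1;
- disjoint blocks $U_{i,a}$ of size $M$ in layer 2, for $i\le k$ and $a\in\{0,1\}$, with union $U$;
- a state $t$ in layer 3;
- a state $x_h^-$ in each layer $h\ge1$ and a state $x_h^+$ in each layer $h\ge3$, where $x_H^\pm=\bot$.

An MDP in the family is indexed by $\sigma\in\{0,1\}^k$, a bit $\omega$, and points $j_{i,l}\in U_{i,1-\sigma_i}$ for $i\le k$ and $l\le L$. Let $J$ be the set of these points.

| State and action | Reward | Next state |
|---|---|---|
| $(x_0,a)$ | $1-a$ | each $s_i$ with probability $q/k$; otherwise $x_1^-$ |
| $(s_i,\sigma_i)$ | $0$ | with probability $\frac12$, uniform on $U_{i,\sigma_i}$; otherwise $x_2^-$ |
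| $(s_i,1-\sigma_i)$ | $0$ | with probability $\frac12-\lambda$, $j_{i,l}$ for a uniform $l$; otherwise $x_2^-$ |
| $(u,a)$, $u\in U$ | $1-a$ | $t$ if $u\in J$; otherwise $x_3^+$ |
| $(t,\omega)$ | $1$ | $x_4^+$ |
| $(t,1-\omega)$ | $\frac12$ | $x_4^-$ |
| $(x_h^+,a)$ | $1-a$ | $x_{h+1}^+$ |
| $(x_h^-,a)$ | $\frac12(1-a)$ | $x_{h+1}^-$ |

**Values.** Backward induction gives
$$V^*(x_h^+)=H-h,\qquad V^*(x_h^-)=\frac{H-h}2,\qquad V^*(t)=H-3,\qquad V^*(u)=H-2\quad(u\in U).$$
We take $\pi^*$ to play $\sigma_i$ at $s_i$, $\omega$ at $t$, and $0$ elsewhere. The gap at $s_i$ is $\lambda(H-2)/2=\Delta$, and every other gap is at least $1/2$.

The function $Q^*$ does not depend on the points $j_{i,l}$. It depends on $\sigma$ only in layer 1 and on $\omega$ only in layer 3. So it lies in a fixed product class $\mathcal F$ of size at most $2^{k+1}$.

**Data.** In layer 0 and in layers $h\ge3$, the occupancy $d^*$ is the same throughout the family, and we take $d^D=d^*$ there. In layers 1 and 2, set
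$$d^D(s_i,a)=\frac q{Ck},\qquad d^D(x_1^-,0)=1-\frac{2q}C,\qquad d^D(u,0)=\frac q{4kM},\qquad d^D(x_2^-,0)=1-\frac q2.$$
Then $w^*(s_i,a)=C\,\mathbf 1\{a=\sigma_i\}$ and $w^*(u,0)=2\cdot\mathbf 1\{u\in\bigcup_iU_{i,\sigma_i}\}$. All other values of $w^*$ are at most $1$ and are the same throughout the family. So $w^*$ lies in a fixed product class $\mathcal W$ of size $2^{2k}$ that is bounded by $C$. This proves part 1 of Theorem 2.

### B.2 Proof of Theorem 2

Draw $\sigma$ and $\omega$ independently and uniformly. Given $\sigma$, draw the points $j_{i,l}$ independently and uniformly from their blocks. It suffices to show that the learner fails with probability greater than $\delta$ under this prior.

*Step 1: reduction to estimating $\sigma$.* Let $\mathrm{err}=\frac1k\sum_i\hat\pi(1-\sigma_i\mid s_i)$. The policy $\hat\pi$ reaches $t$ with probability $q(\frac12-\lambda)\,\mathrm{err}\ge q\cdot\mathrm{err}/4$. The loss of a policy is the expected sum of the nonnegative terms $V^*(x_h)-Q^*(x_h,a_h)$. The wrong action at $t$ contributes $(H-3)/2\ge H/8$. Hence
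$$v^*-v^{\hat\pi}\ge\frac{qH}{32}\cdot\mathrm{err}\cdot\hat\pi(1-\omega\mid t)=16\varepsilon\cdot\mathrm{err}\cdot\hat\pi(1-\omega\mid t).$$
No sample starts at $t$, so $\omega$ is independent of $(\sigma,\hat\pi)$. Given $(\sigma,\hat\pi)$, the event $\hat\pi(1-\omega\mid t)\ge1/2$ thus has probability at least $1/2$. It follows that
$$\Pr(v^*-v^{\hat\pi}>\varepsilon)\ge\tfrac12\Pr(\mathrm{err}>1/8).\tag{13}$$

*Step 2: removing the hidden set.* Modify the dataset in two ways. Whenever a layer-1 sample reuses an index $(i,l)$, replace its next state by a fresh uniform point of $U_{i,1-\sigma_i}$. In layer 2, replace every next state $t$ by $x_3^+$. By a union bound, the dataset changes with probability at most $n^2/L+nL/M\le\delta/2$.

Let $\mathbb P_\sigma$ be the law of the modified dataset given $\sigma$. Its samples are independent, and only layer 1 depends on $\sigma$. From $(s_i,a)$, the next state is uniform on $U_{i,a}$ with probability $\frac12-\lambda\mathbf 1\{a\ne\sigma_i\}$, and is $x_2^-$ otherwise. If $\sigma$ and $\sigma'$ differ in one coordinate, then
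$$\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma'})=\frac{nq}{Ck}\,\lambda\log\frac{1+2\lambda}{1-2\lambda}\le\frac{8nq\lambda^2}{Ck}\le\frac{2^{16}n\varepsilon\Delta^2}{CH^3k}.$$

*Step 3: testing.* We use two standard inequalities (see Tsybakov, 2009). Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $A$. Run the learner on the modified dataset.

In Case I, the divergence is at most $1/8$, so the total variation distance is at most $1/4$. Pairing each $\sigma$ with its flip in coordinate $i$ gives $\mathbb E\,\hat\pi(1-\sigma_i\mid s_i)\ge3/8$. Thus $\mathbb E[\mathrm{err}]\ge3/8$. Since $\mathrm{err}\le1$,
$$\Pr(\mathrm{err}>1/8)\ge2/7\ge2.8\,\delta.$$

In Case II, the divergence is at most $\frac18\log(1/\delta)$. Taking $A=\{\hat\pi(1\mid s_1)\ge1/2\}$ and using $\delta\le1/16$,
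$$\Pr(\mathrm{err}\ge1/2)\ge\tfrac14\delta^{1/8}\ge2.8\,\delta.$$

On the original dataset, both cases give $\Pr(\mathrm{err}>1/8)\ge2.3\,\delta$. By (13), the failure probability exceeds $\delta$. ∎

## Appendix C. Proofs of the Extensions

### C.1 Proof of Theorem 3

If $\Delta<1/n$, the bound exceeds $H$ and holds trivially. Otherwise choose $\gamma\in\Gamma$ with $\Delta/2<\gamma\le\Delta$.

Let $V$ and $w$ be as in the theorem. The function $w$ is nonnegative and has the same support as $w^*$, so $\theta^*=(V,w,\gamma)$ belongs to $\Theta_2$. It satisfies the hypotheses of Lemma 4, because $\Delta/(32H)\le\gamma/(16H)$. By Lemma 5 and (8), with probability at least $1-\delta$,
$$v^*-v^{\hat\pi}\le\frac{2^{17}CH^3\iota}{n\gamma^2}\le\frac{2^{19}CH^3\iota}{n\Delta^2}.\qquad∎$$

### C.2 Proof of Theorem 4

Fix $\gamma\in(0,1]$ and let $s=\kappa_\gamma+\mathsf m(\gamma)$. We show that the loss is at most $2^{20}H^2s$ with probability at least $1-\delta$. The algorithm does not depend on this $\gamma$, so letting $s$ decrease to its infimum then proves the theorem.

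We may assume $s\le1/2$. Let $\gamma_1\le\gamma$ solve $\kappa_{\gamma_1}=s$. Then $\gamma_1^2\ge2\iota/n\ge1/n$, so some $\gamma_2\in\Gamma$ satisfies $\gamma_1/2<\gamma_2\le\gamma_1$. Consequently
$$\mathsf m(\gamma_2)\le\mathsf m(\gamma)\le s\le\kappa_{\gamma_2}\le4s.$$

We take $\pi_{Q^*}=\pi^*$, so that the two policies break ties in the same way. Then $(Q^*,w^*,\gamma_2)$ contributes the candidate $\theta^*=(V^*,w^*,\gamma_2,T_{Q^*,\gamma_2},\kappa_{\gamma_2})$ to $\Theta_3$. If the learner does not know how $\pi^*$ breaks ties, it can use $w$ in place of $w^f$ and keep the tuples that are candidates. That list also contains $\theta^*$ and obeys the same size bound.

Condition (4) holds because $\mathsf m(\gamma_2)\le\kappa_{\gamma_2}$, so Lemma 4 applies. On the event of Lemma 5, $\hat\gamma\ge\gamma_2$ and hence $\kappa_{\hat\gamma}\le\kappa_{\gamma_2}$. By (9),
$$v^*-v^{\hat\pi}\le2H^2\left(2^{16}\kappa_{\hat\gamma}+8\kappa_{\gamma_2}+8\kappa_{\hat\gamma}\right)\le8(2^{16}+16)H^2s\le2^{20}H^2s.\qquad∎$$

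**Optimality of the exponent.** Fix $\beta>0$. For large $n$, apply Theorem 2 with
$$H=4,\quad C=2,\quad k=1,\quad\delta=\tfrac1{16},\quad\Delta=(32n)^{-1/(\beta+2)},\quad\varepsilon=\Delta^\beta/128.$$
Its hypothesis holds, since $n\varepsilon\Delta^2=2^{-12}=2^{-19}CH^3$. In the construction, only $s_1$ has a gap below $1/2$, and $d^*(s_1)=q=\Delta^\beta$. Thus
$$\mathsf m(\gamma)=\Delta^\beta\,\mathbf 1\{\gamma>\Delta\}\le\gamma^\beta\qquad\text{for }\gamma\le1/2.$$
On some member of this family, any given learner loses more than $(32n)^{-\beta/(\beta+2)}/128$ with probability greater than $1/16$.
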